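# When Is Partitioning Faster than Identification over Noisy Boolean Multiaccess Channels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random set of $K$ active users, out of $N\ge K^2$, must be placed in $K$ distinct groups by signalling over a noisy Boolean OR channel whose output everybody hears. An obvious method is to hash the users to about $K^2$ names and identify the active names by group testing. We ask whether partitioning can be faster by a constant factor, when $K$ is known, $K\to\infty$ and the average error vanishes. We prove that it is faster than the best adaptive identification of $K$ out of $K^2$ users if and only if the users may act on feedback and the channel sometimes misses a transmission. In that case, if the false-alarm probability is at most $1/4$ or at most the miss probability, fewer than $K\log K/C$ slots suffice, where $C$ is the Shannon capacity. The partition is then complete before the channel could have carried the names. On a very noisy Z-channel the speed-up exceeds $1.65$. For channels without misses we find the partition capacity with feedback exactly. For channels with misses we give bounds, which are within a factor $1.15$ on every Z-channel and agree in the leading low-noise term.

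**Index Terms:** partition information, conflict resolution, group testing, feedback, noisy Boolean channel.

## I. Introduction

Users who share a channel can avoid collisions once each of them owns a turn. They need not learn who owns the other turns. This paper asks whether that freedom saves any time.

**The Partition Problem:** A set $S$ of $K$ users in $\{1,\dots,N\}$ is active. From a common observation, everybody computes labels $\mathbf z\in\{1,\dots,K\}^N$, and the active users must receive distinct labels. Wu, Wei, Wang, Vaidyanathan and Yuan [1], [2] proposed this task as a cheaper substitute for group testing, which identifies $S$.

They compared it with identification among all $N$ users, but there is a stronger competitor. The users can first hash themselves to short names, and group testing can then find the active names. By the birthday paradox, about $K^2$ names are needed to avoid a collision. A set of $K$ such names carries about $K\log K$ nats, while a valid partition carries only about $K$ nats [3]. Our question is:

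*Can $K$ users be partitioned faster than $K$ out of $K^2$ users can be identified?*

**The Channel:** We use the channel of [1]. A slot is *busy* if some active user transmits in it, and *idle* otherwise. An idle slot is heard as 1 with probability $q_{10}$ (a *false alarm*). A busy slot is heard as 0 with probability $q_{01}$ (a *miss*). The noise is independent across slots, and all users hear the same output. We assume $q\triangleq q_{10}+q_{01}<1$. The case $q>1$ reduces to this by swapping the outputs, and $q=1$ is useless.

**Our Approach and Main Results:** We measure a protocol of $T$ slots by its rate $K\log K/T$. Let $R_{\rm fb}$ and $R_{\rm na}$ be the best partition rates with and without feedback, for $N\ge K^2$, $K\to\infty$ and vanishing average error. Let $R_{\rm id}$ be the best rate for identifying $K$ out of $K^2$ users with feedback. We prove that

$$R_{\rm na}\le R_{\rm id}\le R_{\rm fb},\qquad\text{and}\qquad R_{\rm fb}>R_{\rm id}\iff q_{01}>0 .$$

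If $q_{10}\le\max\{1/4,q_{01}\}$, then $R_{\rm id}$ is the Shannon capacity $C$. So $R_{\rm fb}>C$ on every noisy binary symmetric channel and every noisy Z-channel.

The gain comes from a test that certifies that a user is alone without decoding its signal. The converse with feedback runs the protocol with one user too many. The converse without feedback shows that a matrix which partitions can also count, and that counting forces approximate identification.

**Prior Work:** Hajek [3] studied the information in a partition. Wu et al. analysed random transmission matrices for $K=2$, without noise in [2] and with noise in [1]. For general $K$, the noiseless scheme of [2] has length exponential in $K$.

Group testing obeys the Shannon capacity bound even when it is adaptive [4]. Scarlett [5] attained that bound on the Z-channel. For non-adaptive noisy testing, [6] and [7] give sharp thresholds for the standard random designs.

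The closest work with feedback is that of Chlebus, De Marco and Talo [8]. They showed that naming $K$ anonymous stations on a noiseless beeping channel takes $\Theta(K\log K)$ slots. We use their outline of throwing users into bins and testing each bin for collisions, with a cheap final correction as in [5]. Collision detection under independent receiver noise is treated in [9], and the reliability of symmetry breaking over general multiway channels in [10]. We know of no earlier partition or naming protocol for the present channel that beats $K\log K/C$ slots.

Three further ideas are borrowed. Checking only the marginal types of two parties comes from zero-rate hypothesis testing [11], [12]. Using one block to describe the previous block comes from Ahlswede's feedback code [13]. Comparing runs with $K$ and $K+1$ active users appears in lower bounds for noiseless counting [14].

Section II sets up the model and the benchmark, and Section III describes the protocol. Sections IV and V give the sufficient and the necessary conditions. Section VI compares the rates, and Section VII concludes. The remaining proofs are in the appendices.

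## II. System Model and Benchmark

### A. Formulation

Logarithms are natural. We write $h$ for binary entropy, $\mathrm{KL}$ for divergence and $d(\cdot\|\cdot)$ for binary divergence. The channel is denoted by $W$, with $W(1|0)=q_{10}$ and $W(0|1)=q_{01}$. It is fixed as $K$ grows.

A *protocol* of length $T$ specifies bits $x_{i,t}$, each a function of $y_1,\dots,y_{t-1}$, and a decoder $\mathbf z=g(\mathbf y)$. It is *non-adaptive* if the $x_{i,t}$ are constants, so that they form a transmission matrix as in [1]. The output has law

$$W(\mathbf y|S)=\prod_{t=1}^TW(y_t|b_t),\qquad b_t=\bigvee_{i\in S}x_{i,t}.$$

This is a probability distribution for every set $S$, whatever its size. The error $P_e$ is the probability that two members of a uniformly random $K$-set $S$ receive the same label.

Fix any sequence $N=N(K)\ge K^2$. A rate $R$ is *achievable* if there are protocols with $T\le K\log K/R$ and $P_e\to0$. The suprema of achievable rates over all protocols and over non-adaptive ones are $R_{\rm fb}$ and $R_{\rm na}$. None of our bounds depends on the sequence $N(K)$.

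We use two consequences of averaging. First, users may toss private or common coins, since the coins can afterwards be fixed without increasing $P_e$. Second, for $K\le M\le N$, a protocol can be restricted to some subpopulation of $M$ users without increasing $P_e$.

### B. The Identification Benchmark

Define $R_{\rm id}$ like $R_{\rm fb}$, but with $N=K^2$ and a decoder that must output $S$.

Let $X$ be Bernoulli$(p)$, with law $P$, and let $Y$ be its output through $W$. Put $p_y=\Pr(Y=y)$ and

$$I(p)=I(X;Y),\qquad C=\max_pI(p),\qquad D=d(1-q_{01}\|q_{10}),$$

$$E_0(p)=d(p_1\|q_{10})=pD-I(p).$$

If $q_{10}=0$, then $D=E_0(p)=\infty$ for $p>0$.

**Proposition 1.**

*(a) $R_{\rm id}=R_0(q_{10},q_{01})\triangleq\max_{0<p<1}\min\{I(p),\,pD/2\}$.*

*(b) $\min\{C,D/(2e)\}\le R_0\le C$. If $q_{10}\le\max\{1/4,q_{01}\}$, then $R_0=C$.*

This proposition only fixes the benchmark, and it is proved in Appendix D. A maximizer $p^\circ$ in (a) satisfies $I(p^\circ)\le p^\circ D/2$, since otherwise a slightly larger $p$ would be better. Hence

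$$E_0(p^\circ)\ge I(p^\circ)=R_0. \tag{1}$$

## III. A Solitude Test Approach

### A. The Test

Consider a *bin* with an unknown number of active members, and slots reserved for that bin. Fix $p\in(0,1)$ and a small $\delta>0$. Call a pair of words *typical* if each entry of its joint type is within $\delta$ of $P(x)W(y|x)$. Put

$$H_1(p)=p_1H(X|Y=1).$$

*Part 1.* Each member sends its own i.i.d. Bernoulli$(p)$ word $\mathbf x$ of length $n_1$. Let $\mathbf y$ be the output. The member's *trace* is the restriction of $\mathbf x$ to the slots where $y_t=1$. For large $n_1$, the words typical with a given $\mathbf y$ have at most $e^{n_1(H_1+\delta')}$ traces, where $\delta'>0$ tends to 0 with $\delta$.

*Part 2.* Each member whose pair $(\mathbf x,\mathbf y)$ is typical sends the index of its trace. All members use the same code, of length $n_2=\lceil n_1(H_1+2\delta')/I(p)\rceil$. Its rate is below $I(p)$, so we may take its codewords to have weight $(p+o(1))n_2$ and its maximal error to vanish [15]. Everybody decodes as if there were one sender.

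A member *objects* if its pair was atypical or the decoded trace is not its own. For now it keeps the objection to itself. The bin *passes* if at least a fraction $p_1-\delta$ of its $n=n_1+n_2$ outputs are ones. It is *certified* if it passes and no member objects.

To state the performance, let $a=\Pr(X=1|Y=0)=pq_{01}/p_0$. Let $\mu(a,\theta)$ be the mutual information between two Bernoulli$(a)$ bits that take the value $(0,1)$ with probability $\theta$. Define

$$G(p)=p_0\min_{0\le\theta\le\min\{a,1-a\}}\Big\{\mu(a,\theta)+\theta\log\frac{1-q_{10}}{q_{01}}\Big\}, \tag{2}$$

with $G=0$ when $q_{01}=0$, and

$$E_2(p)=I(p)\Big(1+\frac{G(p)}{I(p)+H_1(p)}\Big).$$

**Lemma 1.** *Let $R<\min\{E_0(p),E_2(p)\}$ and let $\delta$ be small enough. A bin with one member is certified with probability tending to 1 as $n\to\infty$. For all large $n$, a bin with any other number of members is certified with probability at most $e^{-nR}$.*

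### B. The Protocol

Reporting objections reliably for each bin separately would cost order $\log K$ slots per bin. Objections are rare, however, so all bins can report them together. We use a standard form of noisy group testing (cf. [16]).

**Lemma 2.** *Suppose that users announce at most $k$ distinct words from a dictionary of size at most $K^3$. In $O(k\log K)$ non-adaptive slots, everybody can learn the set of announced words with error probability at most $1/K$.*

Let $\omega=\lceil(\log K)^{1/3}\rceil$. The protocol has five stages, and it uses feedback only between them.

1. Each active user picks one of $\omega K$ bins at random and transmits in the $\omega$ slots reserved for that bin. A bin is *kept* if its fraction of ones is at least $q_{10}+(1-q)/2$.
2. Each kept bin runs Part 1.
3. Each kept bin runs Part 2.
4. The objectors announce their bin numbers. Everybody now knows which bins are certified.
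5. Each active user outside the certified bins announces a random name from $\{1,\dots,K^3\}$.

Labels are assigned in order, first to the certified bins and then to the announced names.

## IV. Main Result: Sufficient Condition with Feedback

**Theorem 1.** *For every channel with $q<1$,*

$$R_{\rm fb}\ge R_1\triangleq\sup_{0<p<1}\min\{E_0(p),E_2(p)\}.$$

*Moreover $R_1\ge R_0$, and $R_1>R_0$ whenever $q_{01}>0$.*

Appendix A gives the proof. It rests on two observations.

1) All but $o(K)$ users end up alone in certified bins, so stages 1, 4 and 5 take $o(K\log K)$ slots. The main cost is about $K$ tests. Each must be long enough to push the probability of a wrong certificate below $1/K$.

2) Two users in one bin escape notice only if both words fit the output and have the same trace. These requirements contribute $I+H_1$ to the exponent. In the slots heard as 0, the users must also either agree by chance or rely on additional misses. This contributes $G$. The listener never learns what was sent in those slots, so $G$ is evidence against a second user that the channel does not have to carry.

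## V. Necessary Conditions

### A. Protocols with Feedback

**Theorem 2.** *Let*

$$R_2\triangleq\min\Big\{D,\ (1-q_{01})\,R_0\Big(\frac{q_{10}}{1-q_{01}},0\Big)\Big\}.$$

*If $N\ge K^2$, $R>R_2$ and $T\le K\log K/R$, then $P_e\to1$ for every sequence of protocols.*

The proof is in Appendix B. It reveals to the listener a random set of erased slots that contains all the misses. On the resulting channel, a successful partition leaves on average only $O(K)$ candidates for the active users when $N=K^2$.

*Remark.* Our protocol never uses identities, so it also names anonymous stations. Conversely, the finite coin sequences of an anonymous algorithm can serve as identities, after padding them so that repeats are unlikely. Theorems 1 and 2 therefore apply to naming with known $K$, fixed length and vanishing error. In the noiseless setting of [8], the optimal length is $(1+o(1))K\log_2K$.

### B. Transmission Matrices

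**Theorem 3.**

*(a) Fix $\epsilon\in(0,1)$ and allow any $N\ge3K$. Suppose a matrix partitions $K$ users with success probability $\sigma$. Run it with a uniform set $S$ of $k=K-\lceil\epsilon K\rceil$ users, and draw $S'$ from the posterior law of $S$ given the output. Then, as $K\to\infty$,*

$$\Pr\Big(|S'\setminus S|\le\frac NK\log^3K\Big)\ge\sigma^2-o(1),$$

*uniformly in $N$ and in the matrix, whatever its length.*

*(b) $R_{\rm na}\le\min\{C,D/(2e)\}$.*

The proof is in Appendix C. When $3K\le N\le K^2/\log^4K$, part (a) says that every reliable partition matrix identifies almost all active users at a slightly lower load.

### C. Optimality of the Test on the Z-Channel

**Proposition 2.** *Let $q_{10}=0<q_{01}$. Consider any test of length $n$ in which the members of a bin follow one rule with independent coins, may use feedback in every slot, and may object at the end. If one member is certified with probability at least $1/2$, then two members are certified with probability at least $e^{-n(R_1+o(1))}$.*

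So on the Z-channel, no other test of a single bin has a better exponent. The proof is in Appendix E.

## VI. Comparison

**Corollary 1.** *For every channel with $q<1$, we have $R_{\rm na}\le R_{\rm id}\le R_{\rm fb}$. If $q_{01}=0$, then*

$$R_{\rm fb}=R_{\rm id}=\max_{0<p<1}\min\Big\{I(p),\ \frac p2\log\frac1{q_{10}}\Big\}.$$

*If $q_{01}>0$, then $R_{\rm fb}>R_{\rm id}$. If also $q_{10}\le\max\{1/4,q_{01}\}$, then $R_{\rm fb}>C$.*

*Proof.* Combine Proposition 1 with Theorems 1–3, noting that $R_2=R_0$ when $q_{01}=0$. ∎

The next corollary measures the gain. It is proved in Appendix F.

**Corollary 2.**

*(a) On the Z-channel ($q_{10}=0$),*

$$0.608\,(1-q)\le R_{\rm fb}\le(1-q)\log2,$$

*and $\liminf_{q\to1}R_{\rm fb}/C>1.65$.*

*(b) For general channels, as $q\to0$,*

$$R_{\rm fb}=\log2-\tfrac12h(q_{10})+O(q),\qquad C=\log2-\tfrac12h(q_{10})-\tfrac12h(q_{01})+O(q).$$

Thus misses impose a penalty of order $q_{01}\log(1/q_{01})$ on identification, and no penalty of that order on partitioning. On a nearly noiseless symmetric channel, partitioning loses half as much rate as identification.

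Table I gives numerical values. The lower bounds in its last three rows use $p=0.5$, $0.45$ and $0.5$.

**Table I. Rates in nats per slot.**

| $(q_{10},q_{01})$ | $C$ | $R_{\rm id}$ | $R_{\rm fb}$ |
|---|---|---|---|
| $(0,0)$ | 0.693 | 0.693 | 0.693 |
| $(0.5,0)$ | 0.223 | 0.222 | 0.222 |
| $(0,0.1)$ | 0.529 | 0.529 | 0.615 to 0.624 |
| $(0,0.5)$ | 0.223 | 0.223 | 0.323 to 0.347 |
| $(0.05,0.05)$ | 0.495 | 0.495 | 0.544 to 0.561 |

## VII. Conclusion

For large $K$ and $N\ge K^2$, partitioning has a higher rate than adaptive identification among $K^2$ users exactly when there are both feedback and misses. Four rounds of feedback suffice for the gain.

We have not determined $R_{\rm fb}$ exactly when $q_{01}>0$, and we give only an upper bound on $R_{\rm na}$. On the Z-channel, Proposition 2 points to the remaining question: can testing several bins in the same slots beat testing them one at a time?

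## Appendix A: Proof of Theorem 1

### A. Proof of Lemma 1

A lone member is typical, is decoded correctly and passes, each with probability tending to 1.

An empty bin passes with probability at most $e^{-nd(p_1-\delta\|q_{10})}$, by the Chernoff bound. This exponent tends to $E_0(p)$ as $\delta\to0$.

Now let the bin have $j\ge2$ members, with words $\mathbf x_1,\dots,\mathbf x_j$. If nobody objects, then all the words are typical with $\mathbf y$ and have the same trace, whatever happened in Part 2. For such words,

$$W(\mathbf y|\mathbf x_1\vee\dots\vee\mathbf x_j)\le W(\mathbf y|\mathbf x_1\vee\mathbf x_2),$$

because the two inputs agree where $y_t=1$, and $W(0|1)<W(0|0)$. Summing over $\mathbf x_3,\dots,\mathbf x_j$ reduces the bound to the case $j=2$.

For two members, the triples $(x_t,x'_t,y_t)$ are i.i.d. with law

$$P^\vee(x,x',y)=P(x)P(x')W(y|x\vee x').$$

By the method of types [15], the event above has probability at most $(n_1+1)^8e^{-n_1A_\delta}$. Here $A_\delta$ is the minimum of $\mathrm{KL}(Q\|P^\vee)$ over laws $Q$ such that:

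- both $Q_{XY}$ and $Q_{X'Y}$ are within $\delta$ of $PW$;
- $X=X'$ whenever $Y=1$.

By compactness and lower semicontinuity, $A_\delta\to A_0$ as $\delta\to0$.

For $\delta=0$, a feasible $Q$ is determined by $\theta=Q(X=0,X'=1|Y=0)$, and

$$\mathrm{KL}(Q\|P^\vee)=I(X';X,Y)+\mathbb E_Q\log\frac{W(Y|X)}{W(Y|X\vee X')}.$$

The first term is $I(X';Y)+I(X';X|Y)=I+H_1+p_0\mu(a,\theta)$. The second is $p_0\theta\log((1-q_{10})/q_{01})$. When $q_{01}=0$ we have $a=\theta=0$, and the second term vanishes. Hence

$$A_0=I+H_1+G. \tag{3}$$

Finally $n_1/n\to I/(I+H_1+2\delta')$. So the exponent per slot tends to $E_2(p)$ as $\delta\to0$. ∎

### B. Proof of Lemma 2

Use $\lceil32(1-q)^{-2}\log K\rceil$ frames of $2k$ slots. Give every word an independent random slot in each frame. A user transmits in the slots of its word.

The slots of an announced word show 1 with probability $1-q_{01}$. The slots of any other word are busy with probability at most $1/2$, independently across frames. So they show 1 with probability at most $1-q_{01}-(1-q)/2$.

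Threshold the fraction of ones halfway between these two values. By Hoeffding's inequality, each word is misjudged with probability at most $K^{-4}$. A union bound over the dictionary finishes the proof. ∎

### C. Analysis of the Protocol

Fix $R<R'<R_1$. Choose $p$ and $\delta$ so that Lemma 1 holds with exponent $R'$, and take $n=(\log K)/R+O(1)$.

Suppose first that every kept bin is tested. Call an active user *settled* if it is alone in a certified bin. Stage 1 misjudges a bin with probability at most $e^{-c\omega}$, where $c=(1-q)^2/2$. So a given active user is unsettled with probability at most $1/\omega+e^{-c\omega}+o(1)$. The expected number of empty kept bins is at most $\omega Ke^{-c\omega}=o(K)$.

By Markov's inequality, there is $k=o(K)$ such that, with probability $1-o(1)$, at most $k$ users are unsettled and at most $k$ empty bins are kept. Reserve slots for $K+k$ tests, and use Lemma 2 with this $k$ in stages 4 and 5. Only settled users are guaranteed to stay silent in those stages, so at most $k$ words are announced in each.

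Three further things can go wrong.

- A bin without exactly one member is certified. This has probability at most $\omega Ke^{-nR'}\to0$.
- An announcement is decoded wrongly. This has probability at most $2/K$.
- Two names in stage 5 coincide. This has probability at most $1/K$.

Otherwise the certified bins and the names correspond one-to-one to the active users, and the partition is valid. The length is

$$\omega^2K+(K+k)n+O(k\log K)=(1+o(1))K\log K/R.$$

Since $R<R_1$ was arbitrary, $R_{\rm fb}\ge R_1$.

### D. Comparison with $R_0$

Since $E_2\ge I$, (1) gives $R_1\ge R_0$.

Let $q_{01}>0$, so that $0<a<1$. The expression minimized in (2) equals $h(a)>0$ at $\theta=0$. It is also positive for $\theta>0$, because $1-q_{10}>q_{01}$. By compactness $G>0$, and so $E_2(p^\circ)>R_0$.

The function $E_2$ is continuous, and $E_0$ is strictly increasing or infinite. For $p$ slightly above $p^\circ$, both therefore exceed $R_0$. ∎

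## Appendix B: Proof of Theorem 2

### A. Two Entropy Bounds

Let $V$ be any channel with binary input and finite output alphabet. Write $I_V(p)$ for its mutual information and $D_V=\mathrm{KL}(V(\cdot|1)\|V(\cdot|0))$.

**Lemma 3.** *Run a protocol over $V$ with $N=K^2$ and $T=\Theta(K\log K)$. Let $\mathcal E$ be an event determined by $(S,\mathbf y)$ whose probability $\sigma$ is bounded away from 0. Let bars denote conditioning on $\mathcal E$. Let $J$ be a uniform member of $S$, let $S^-=S\setminus\{J\}$, and let $\bar p=\bar{\mathbb E}\sum_tb_t/T$. Then*

$$K\log K-\bar H(S|\mathbf y)\le T\,I_V(\bar p)+o(T), \tag{4}$$

*and, if $D_V<\infty$,*

$$2K\log K-K\bar H(J|S^-,\mathbf y)\le T\bar pD_V+o(T). \tag{5}$$

*Proof.* Let $w_t\in\{0,1\}$ be determined by $S,y_1,\dots,y_{t-1}$, and fix an output symbol $y$. The terms $w_t(\mathbf 1\{y_t=y\}-V(y|b_t))$ are martingale differences, so their sum has second moment at most $T$. By Cauchy–Schwarz,

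$$\Big|\bar{\mathbb E}\sum_tw_t\big(\mathbf 1\{y_t=y\}-V(y|b_t)\big)\Big|\le\sqrt{T/\sigma}. \tag{6}$$

On $\mathcal E$ we have $\bar P(S,\mathbf y)=V(\mathbf y|S)/\big(\sigma\binom NK\big)$. Therefore

$$\log\binom NK-\bar H(S|\mathbf y)=\log\frac1\sigma+\bar H(\mathbf y)+\bar{\mathbb E}\log V(\mathbf y|S).$$

Let $\pi$ be the conditional law of $(b_t,y_t)$ at a uniformly random time. The last two terms sum to at most

$$T\Big[H(\pi_Y)+\sum_{b,y}\pi(b,y)\log V(y|b)\Big].$$

By (6), $\pi(b,y)=\pi(b)V(y|b)+o(1)$, and $\pi$ vanishes wherever $V$ does. By uniform continuity the bracket is $I_V(\bar p)+o(1)$. Since $\binom NK\ge K^K$, this proves (4).

For (5), compare the conditional law of $(S^-,\mathbf y)$ with the law $V(\mathbf y|S^-)/\binom N{K-1}$ of a run with $K-1$ users. The divergence is nonnegative. Using $K\binom NK=(N-K+1)\binom N{K-1}$, this reads

$$\log(N-K+1)-\bar H(J|S^-,\mathbf y)\le\log\frac1\sigma+\bar{\mathbb E}\log\frac{V(\mathbf y|S)}{V(\mathbf y|S^-)}.$$

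Let $w_t$ indicate that exactly one member of $S$ transmits in slot $t$. The last expectation equals

$$\frac1K\,\bar{\mathbb E}\sum_tw_t\log\frac{V(y_t|1)}{V(y_t|0)}.$$

By (6) and $w_t\le b_t$, this is at most $(T\bar pD_V+O(\sqrt T))/K$. Multiplying by $K$ gives (5). ∎

### B. A Channel without Misses

Now let $V$ have outputs $0,*,1$, with

$$V(*|0)=V(*|1)=q_{01},\qquad V(1|1)=1-q_{01},\qquad V(1|0)=q_{10},\qquad V(0|0)=1-q.$$

Reading $*$ as 0 gives $W$. So any protocol for $W$ runs over $V$ with the same error.

Let $L(\mathbf y)$ be the set of users whose rules, applied to $\mathbf y$, keep them silent in every slot with $y_t=0$. Since $V(0|1)=0$, we always have $S\subseteq L(\mathbf y)$.

**Lemma 4.** *Let $\mathcal E$ be the event of success. Over $V$, every protocol satisfies*

$$\mathbb E\big[\,|L(\mathbf y)\setminus S|\,\mathbf 1_{\mathcal E}\big]\le\frac{2(N-K)}{K+1}.$$

*Proof.* If $j\in L(\mathbf y)$, adding $j$ changes the input only in slots with output $*$ or 1. For these outputs $V(y|1)\ge V(y|0)$. Hence $V(\mathbf y|S)\le V(\mathbf y|S\cup\{j\})$.

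It follows that $\binom NK$ times the expectation is at most

$$\sum_{|U|=K+1}\ \sum_{\mathbf y}V(\mathbf y|U)\,\big|\{j\in U:\ g(\mathbf y)\text{ is injective on }U\setminus\{j\}\}\big|.$$

Some two members of $U$ share a label, and $j$ must be one of them. So the sum is at most $2\binom N{K+1}$. ∎

### C. Completing the Proof

Suppose that the success probability $\sigma$ stays bounded away from 0 along a subsequence. Restrict to $N=K^2$ users, and pad the protocol to $T=\lfloor K\log K/R\rfloor$. Let $B_1,\dots,B_K$ be the groups defined by $g(\mathbf y)$.

Condition on success. The label of $J$ is then determined by $(S^-,\mathbf y)$, and it is uniform given $\mathbf y$. By concavity,

$$\bar H(J|S^-,\mathbf y)\le\bar{\mathbb E}\,\frac1K\sum_c\log|B_c|\le\log K.$$

If $D<\infty$, applying (5) to $W$ gives $R\le D$.

Over $V$, Lemma 4 gives $\bar{\mathbb E}|L|\le3K/\sigma$. Hence

$$\bar H(S|\mathbf y)\le\frac{3K\log2}\sigma,\qquad \bar H(J|S^-,\mathbf y)\le\bar{\mathbb E}\,\frac1K\sum_c\log|L\cap B_c|\le\log\frac3\sigma.$$

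Now (4) and (5) give $R\le\sup_p\min\{I_V(p),pD_V/2\}$.

The channel $V$ erases with probability $q_{01}$, independently of its input. Otherwise it acts as the channel with parameters $(q_{10}/(1-q_{01}),0)$. So the supremum is the second term of $R_2$. Thus $R\le R_2$, a contradiction. ∎

## Appendix C: Proof of Theorem 3

### A. Part (a)

Put $m_0=\lceil\epsilon K\rceil$. Independently of $(S,S',\mathbf y)$, order the population at random and draw a word $\tilde{\mathbf y}$ i.i.d. from $W(\cdot|1)$. Let $F_m$ be the first $m$ users in the order.

Form $\mathbf y^{(m)}$ from $\mathbf y$ by substituting $\tilde y_t$ in every slot used by a member of $F_m$. Given $S$ and the order, $\mathbf y^{(m)}$ has law $W(\cdot|S\cup F_m)$. This is where non-adaptivity is used. The same holds with $S'$ in place of $S$.

Call $m\in[m_0,K]$ *accepted* if $g(\mathbf y^{(m)})$ is injective on $F_{m_0}$. Let $m(S)$ be the least $m$ with $|S\cup F_m|=K$. It lies in $[m_0,K]$.

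*1) The right load is accepted.* The set $S\cup F_{m(S)}$ is a uniform $K$-set, so $m(S)$ is accepted with probability at least $\sigma$. Given $\mathbf y$, $\tilde{\mathbf y}$ and the order, the accepted values are fixed, and $S$ and $S'$ are i.i.d. By Jensen's inequality, both $m(S)$ and $m(S')$ are accepted with probability at least $\sigma^2$.

*2) An overload is rejected.* Let $r=\lceil24\epsilon^{-2}\log K\rceil$. Fix $m$, and condition on $\mathbf y^{(m)}$ and on $U=S\cup F_m$. By symmetry, $F_{m_0}$ is a uniform $m_0$-subset of $U$. Also $|U|\le2K$.

If $|U|\ge K+r$, then $U$ contains at least $r/2$ disjoint pairs with equal labels. Sample each member of $U$ independently with probability $m_0/|U|\ge\epsilon/2$. The sample contains none of these pairs with probability at most $(1-\epsilon^2/4)^{r/2}\le K^{-3}$.

The sample has size at most $m_0$ with probability at least $1/2$, since an integer binomial mean is a median. Smaller uniform subsets are at least as likely to avoid the pairs. So $m$ is accepted with conditional probability at most $2K^{-3}$.

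By a union bound, with probability at least $1-4K^{-2}$, every accepted $m$ has both $|S\cup F_m|<K+r$ and $|S'\cup F_m|<K+r$.

*3) Distant sets give different loads.* Suppose that the events in 1) and 2) hold and that $m(S)\ge m(S')$. With $F=F_{m(S)}$, we then have

$$K\le|S'\cup F|<K+r. \tag{7}$$

We bound the probability of (7) alone. Condition on $S$, on $S'$, and on the positions of the members of $S$ in the order. This fixes $|F|$ and $F\cap S$, and $F\setminus S$ is a uniform $m_0$-subset of the other $N-k$ users. So $|S'\cup F|$ is a constant minus the hypergeometric variable $|F\cap(S'\setminus S)|$.

Put $\Delta=|S'\setminus S|$. Since $N\ge3K$, this variable has variance

$$v=\Delta\,\frac{m_0}{N-k}\Big(1-\frac{m_0}{N-k}\Big)\frac{N-k-\Delta}{N-k-1}\ge\frac{\epsilon\Delta K}{4N}.$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [17]. Its characteristic function therefore has modulus at most $e^{-2vs^2/\pi^2}$ for $|s|\le\pi$. By Fourier inversion, each of its values has probability at most $v^{-1/2}$.

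If $\Delta>(N/K)\log^3K$, then (7) has conditional probability at most $2r/\sqrt{\epsilon\log^3K}=o(1)$. The case $m(S')\ge m(S)$ is symmetric. So the events in 1) and 2), which hold together with probability at least $\sigma^2-o(1)$, occur with such a $\Delta$ only with probability $o(1)$. This proves (a). ∎

### B. Part (b)

Take matrices with $P_e\to0$, restrict them to $N=\lfloor K^2/\log^4K\rfloor$ users, and run them with $k$ active users. By (a), with probability $1-o(1)$,

$$|S'\setminus S|\le\Delta_0\triangleq K/\log K.$$

*1) The bound $C$.* At most $2^kN^{\Delta_0}=e^{O(K)}$ sets of size $k$ are this close to a given one. Fano's inequality gives $H(S|S')=o(K\log K)$. Hence

$$TC\ge I(S;\mathbf y)\ge I(S;S')\ge(1-o(1))\,k\log K.$$

*2) The bound $D/(2e)$.* Assume $D<\infty$. Let $J$ be uniform in $S$ and $S^-=S\setminus\{J\}$. We estimate $J$ from $(S^-,\mathbf y)$ as follows. Draw $S'$, and draw a uniform $m_0$-set $F$ outside $S^-$. Overwrite the slots of $F$ as above and apply $g$. Output a member of $S'$ whose label does not occur on $S^-\cup F$.

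With probability $1-o(1)$ we have $J\notin F$. Conditioned on this, $S\cup F$ is a uniform $K$-set, and $J$ is uniform in $S$ given $S$, $S'$, $F$ and the labels. So with probability $1-o(1)$ the labels on $S\cup F$ are distinct and $|S'\setminus S|\le\Delta_0$.

In that case the estimate can fail only if $J\notin S'$, or if $J$ shares its label with a member of $S'\setminus S$. This excludes at most $2\Delta_0=o(k)$ values of $J$. Fano's inequality now gives

$$I(J;\mathbf y|S^-)\ge(2-o(1))\log K.$$

On the other hand,

$$I(J;\mathbf y|S^-)\le\mathbb E\,\mathrm{KL}\big(W(\cdot|S)\,\|\,W(\cdot|S^-)\big)=\frac Dk\sum_t\Pr(\text{exactly one transmitter in slot }t).$$

If $w$ users are assigned to slot $t$, this probability is at most

$$\frac{kw}N\,e^{-(w-1)(k-1)/N}\le\frac1e+o(1),$$

uniformly in $w$. So $TD/(2e)\ge(1-o(1))\,k\log K$.

Letting $\epsilon\to0$ in both bounds proves (b). ∎

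## Appendix D: Proof of Proposition 1

**(a)** For the converse, apply Lemma 3 with $V=W$ to the event of correct identification. Both conditional entropies vanish, so (4) and (5) give $R_{\rm id}\le R_0$.

For achievability, let $R<R_0$ and modify the protocol of Section III. Assign all $K^2$ users to bins publicly and at random. With probability $1-o(1)$, every bin receives at most $K$ of them.

Omit Part 1. In Part 2, each active user sends its position in its bin, using a code of composition $p^\circ$ and length $\lceil(\log K)/R\rceil$. It objects if a different position is decoded. A bin with two active members then always has an objector.

By (1), a lone member is certified with probability $1-o(1)$. Also by (1), for small $\delta$, an empty bin passes with probability $o(1/(\omega K))$. In stage 5, users announce their identities. The analysis in Appendix A-C applies, and the decoder now learns $S$.

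**(b)** Clearly $R_0\le C$. A binary-input channel with $C>0$ has a capacity-achieving input probability $p^*\in[1/e,1-1/e]$ [18]. Taking $p=p^*$ gives the lower bound.

For the last claim we may assume $v\triangleq q_{10}>0$, since otherwise $D=\infty$. Let $u$ be the value of $p_1$ at $p^*$. We claim that $u+v\le1$. If $v\le q_{01}$, this follows from $u\le1-q_{01}$. If $v\le1/4$, then $1-u\ge(1-p^*)(1-v)\ge3/(4e)>v$.

Consequently

$$d(u\|v)-d(v\|u)=\int_v^u\frac{u+v-2s}{s(1-s)}\,ds\ge0,$$

as one sees by pairing $s$ with $u+v-s$. The optimality condition for capacity gives $C=d(v\|u)$. Hence $p^*D=d(u\|v)+C\ge2C$, and $R_0=C$. ∎

## Appendix E: Proof of Proposition 2

Let $\kappa(\mathbf x,\mathbf y)$ be the probability that a member who is fed $\mathbf y$ sends $\mathbf x$ and does not object. Set it to 0 if $\mathbf y$ does not pass. One member is certified with probability $\sum\kappa(\mathbf x,\mathbf y)W(\mathbf y|\mathbf x)$. Two are certified with probability

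$$\Phi(\kappa)=\sum_{\mathbf x,\mathbf x',\mathbf y}\kappa(\mathbf x,\mathbf y)\,\kappa(\mathbf x',\mathbf y)\,W(\mathbf y|\mathbf x\vee\mathbf x').$$

Let $P$ now denote the type of a lone member's word. By the martingale variance bound used for (6), its joint type with $\mathbf y$ is within $n^{-1/3}$ of $PW$ with probability $1-o(1)$. So one such type class $\mathcal T$ contributes at least $\eta=\frac14(n+1)^{-4}$ to the first sum. Set $\kappa=0$ outside $\mathcal T$. This does not increase $\Phi$.

On $\mathcal T$ we have $\mathbf x,\mathbf x'\ge\mathbf y$ coordinatewise, so $W(\mathbf y|\mathbf x\vee\mathbf x')$ is a constant times $q^{-\langle\mathbf x,\mathbf x'\rangle}$. This kernel is positive semidefinite, so $\Phi$ is convex. Averaging $\kappa$ over permutations of the slots therefore does not increase $\Phi$. It preserves the first sum and makes $\kappa$ constant on $\mathcal T$.

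Since $\sum_{\mathcal T}P^n(\mathbf x)W(\mathbf y|\mathbf x)\le1$, the constant is at least $\eta P^n(\mathbf x)$. By the method of types,

$$\Phi\ge\eta^2(n+1)^{-8}e^{-n\mathrm{KL}(Q\|P^\vee)}$$

for every joint type $Q$ whose two marginals are the type of $\mathcal T$.

Along any subsequence on which $P(1)\to p\in(0,1)$, rounding $Q(0,1,0)$ gives such types converging to the minimizer in (3). The divergence then tends to $I(p)+G(p)\le R_1$, because $H_1=0$ and $E_0=\infty$ on the Z-channel. If $P(1)$ tends to 0 or 1, take $X'=X$. The divergence then tends to 0. ∎

## Appendix F: Proof of Corollary 2

**(a)** The upper bound is Theorem 2, since $R_0(0,0)=\log2$.

For the lower bound, note that $E_2(p)=A_0$ and $E_0=\infty$ here. Every feasible $Q$ is supported on the set $\mathcal A$ of triples in which $Y=1$ implies $X=X'=1$. The variational formula for divergence gives

$$A_0\ge\mathbb E_Q[Y]\log\frac1p-\log\mathbb E_{P^\vee}\big[p^{-Y}\mathbf 1_{\mathcal A}\big]=(1-q)\,p\log\frac1p-\log\big(1-(1-q)p(1-p)\big).$$

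This is at least $(1-q)\,[\,p\log(1/p)+p(1-p)\,]$. At $p=0.426$ the bracket exceeds $0.608$.

The Z-channel has $C=\log\big(1+(1-q)q^{q/(1-q)}\big)$, which is asymptotic to $(1-q)/e$ as $q\to1$. Finally $0.608\,e>1.65$.

**(b)** We have $I(p)=h(p_1)-(1-p)h(q_{10})-ph(q_{01})$, with $p_1=p+O(q)$ and $h(p_1)\le\log2-2(p_1-\frac12)^2$. Maximizing over $p$ gains only $O(h(q)^2)=O(q)$ over the value at $p=1/2$. This gives the expansion of $C$. Applying it to the channel $(q_{10}/(1-q_{01}),0)$ in Theorem 2 gives the upper bound on $R_{\rm fb}$.

For the lower bound take $p=1/2$. Then $E_0\to\infty$, $a=O(q)$ and $H_1=\frac12h(q_{10})+O(q)$. From $h(s)\le s\log(e/s)$ we get

$$\mu(a,\theta)\ge h(a)-a\log2-\theta\log(e/\theta).$$

For any $\lambda$, the maximum of $\theta\log(e/\theta)-\lambda\theta$ is $e^{-\lambda}$. With $\lambda=\log((1-q_{10})/q_{01})$, this yields

$$p_0h(a)-O(q)\le G\le p_0h(a),$$

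where the upper bound comes from $\theta=0$. These bounds are trivial when $q_{01}=0$. Since $I+H_1+p_0h(a)=H(X)=\log2$,

$$E_2=I+G-\frac{GH_1}{I+H_1}\ge\log2-H_1-O(q)=\log2-\tfrac12h(q_{10})-O(q).\qquad∎$$

## References

[1] S. Wu, S. Wei, Y. Wang, R. Vaidyanathan and J. Yuan, "Asymptotic error free partitioning over noisy Boolean multiaccess channels," arXiv:1505.06452, 2015.

[2] S. Wu, S. Wei, Y. Wang, R. Vaidyanathan and J. Yuan, "Partition information and its transmission over Boolean multi-access channels," arXiv:1404.0425, 2014.

[3] B. Hajek, "Information of partitions with applications to random access communications," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[4] L. Baldassini, O. Johnson and M. Aldridge, "The capacity of adaptive group testing," arXiv:1301.7023, 2013.

[5] J. Scarlett, "Noisy adaptive group testing: Bounds and algorithms," arXiv:1803.05099, 2018.

[6] A. Coja-Oghlan, M. Hahn-Klimroth, L. Hintze, D. Kaaser, L. Krieg, M. Rolvien and O. Scheftelowitsch, "Noisy group testing via spatial coupling," arXiv:2402.02895, 2024.

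[7] J. Chen and J. Scarlett, "Exact thresholds for noisy non-adaptive group testing," arXiv:2401.04884, 2024.

[8] B. S. Chlebus, G. De Marco and M. Talo, "Naming a channel with beeps," arXiv:1608.04174, 2016.

[9] Y. Ashkenazi, R. Gelles and A. Leshem, "Noisy beeping networks," arXiv:1909.06811, 2019.

[10] R. Zhang, R. Combes and S. Yang, "Symmetry breaking over multiway channels," arXiv:2611.09466, 2026.

[11] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[12] H. M. H. Shalaby and A. Papamarcou, "Multiterminal detection with zero-rate data compression," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[13] R. Ahlswede, "A constructive proof of the coding theorem for discrete memoryless channels with feedback," in *Trans. Sixth Prague Conf. Information Theory*, 1973.

[14] N. H. Bshouty, C. A. Haddad-Zaknoon, R. Boulos, F. Moalem, J. Nada, E. Noufi and Y. Zaknoon, "Optimal randomized group testing algorithm to determine the number of defectives," arXiv:2001.00441, 2020.

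[15] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[16] C. L. Chan, P. H. Che, S. Jaggi and V. Saligrama, "Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms," in *Proc. Allerton Conf.*, 2011.

[17] V. A. Vatutin and V. G. Mikhailov, "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles," *Theory Probab. Appl.*, vol. 27, 1982.

[18] E. E. Majani and H. Rumsey, "Two results on binary-input discrete memoryless channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 1991.
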